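# One Round Is Exponentially Weaker Than Two for Distributed Clustered Learning, with a Sharp Threshold at n = d

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed clustered learning in which each of $m$ users holds $n$ samples from one of $K$ unknown Gaussian linear models in $\mathbb R^d$. We prove a lower bound for all one-shot protocols with $B$-bit messages. For $n<d$, the bound depends on the local data only through an effective sample size $(B+nd\sigma^2/R^2)/(d-n)$, where $\sigma^2$ is the noise variance and $R$ bounds the model norms. This gives a regime with a sharp threshold at $n=d$. With $n\le(1-\varepsilon)d$, locating even one model in one round takes $\exp(d^{\Omega(1)})$ users, even with messages of $d^{2-\alpha}$ bits. With $n\ge(1+\varepsilon)d$, one round of model-size messages from polynomially many users attains the order-optimal error. Two rounds attain it with $n=d^{1-\Omega(1)}$. The gap is caused by clustering, since it disappears when the clusters are known. The proof continues the law of a message to complex models and bounds it using complex hypercontractivity and a sharp Radon transform inequality.

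## 1 Introduction

In clustered learning (CL), users sample from one of $K$ distributions, and a server must find both the groups and a model for each group. Armacki, Bajovic, Jakovetic and Kar [1] showed that one communication round can suffice. In their ODCL methods, users upload local models, which the server clusters and averages. The error is order-optimal once every user has enough samples, and the required number contains a factor $d$. They identify this requirement as the main practical limitation, run experiments with $n\ll d$, and leave protocols with a few rounds to future work.

Is the sample requirement specific to local training, or is it the price of using one round? A user could send gradients, sketches or raw samples instead of a model. For linear regression these options seem plausible. If the clusters are known, one sample per user suffices. If the data are pooled, clustering needs far fewer than $d$ samples per user [3].

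We show that no choice of message removes the requirement, while a second round does. Table 1 summarizes the results.

**Table 1.** Users needed to locate the models, with the parameters of Corollary 1. Messages have $d^{2-\alpha}$ bits, except in the second row.

| Setting | Rounds | Samples per user | Users |
|---|---|---|---|
| Known clusters | 1 | $n=1$ | polynomial |
| Unknown clusters, pooled data | 1 | $n\ge Cd^{1-\alpha/4}$ | polynomial |
| Unknown clusters, **any protocol** | 1 | $n\le(1-\varepsilon)d$ | $\exp(\Omega(d^{\alpha/4}))$ |
| Unknown clusters | 1 | $n\ge(1+\varepsilon)d$ | polynomial |
| Unknown clusters | 2 | $n\ge Cd^{1-\alpha/4}$ | polynomial |

**Contributions.**

1) We prove an exponential lower bound on the number of users for every one-shot protocol, allowing shared randomness and unlimited computation (Theorem 1). An error floor remains even if users may fine-tune locally after seeing all messages.

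2) We show that the resulting threshold at $n=d$ is sharp, including its constant, and that two rounds overcome it (Theorem 2 and Corollary 1). With polynomially many users, a second round can reduce the sample requirement from $(1-\varepsilon)d$ to $\operatorname{polylog} d$.

3) We show that the effective sample size in the lower bound is the right one, up to logarithmic factors, for $n\le d/2$ (Theorem 3).

4) We extend the lower bound to compressed models when $n\ge d$, to Gaussian mixtures, and to local differential privacy (Theorem 4).

**Literature review.**

*One-shot methods.* Averaging was analyzed in [5]. Recent variants transmit $d^2$ sufficient statistics [6] or use data held by the server [7]. The lower bound of [8] covers all one-shot protocols, but concerns a single distribution and relies on a nonparametric class of losses. In our model, the single-distribution problem needs only polynomially many users.

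*Clustered learning.* IFCA [2] treats our linear model, using many rounds and a warm start. Centralized algorithms for small batches appear in [3, 4]. These works and [1] do not show that interaction is needed.

*The role of interaction.* Exponential gaps between interactive and non-interactive learning are known for masked parity [9] and for distribution-free linear classification and convex optimization [10, 11]. The closest result is that of Dagan and Feldman [11]. These arguments use statistical queries, and cover private messages or messages far shorter than $d$ bits. Our bound allows a message to contain $d^{1-\alpha-o(1)}$ entire models or raw samples. To our knowledge, it is the first superpolynomial separation between one and two rounds for CL.

*Techniques.* Hiding a moment-matching configuration in a random subspace is due to [12], and a rotationally symmetric planar version appears in [13]. Random subspaces and Radon transforms were used for communication and memory bounds in [14, 15, 16]. Our analytic inputs are a special case of Janson's complex hypercontractivity [17] and the functional form of the Busemann–Straus–Grinberg inequality [18]. The new step is to combine them into a bound on the analytic continuation of an arbitrary message law (Lemma 4).

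**Paper organization.** Section 2 gives the model, Section 3 the protocols, and Section 4 the results. Section 5 concludes. Proofs are in the Appendix.

**Notation.** $C$ denotes a sufficiently large absolute constant, $P_V$ the orthogonal projection onto $V$, and $\mathrm{TV}$ the total variation distance. We write $\gamma_a(z)=(2\pi a)^{-N/2}e^{-z^\top z/(2a)}$ for $z\in\mathbb C^N$, with $N$ determined by context. The transpose involves no conjugation. The area of the unit sphere in $\mathbb R^N$ is $\omega_N$. All $L^p$ norms on spheres and Grassmannians use the uniform probability measure.

## 2 Problem formulation and preliminaries

**Assumption 1.** The labels $k_1,\dots,k_m$ are independent and uniform on $[K]$. User $i$ observes $n$ independent samples
$$y_{ij}=\langle x_{ij},\theta^\star_{k_i}\rangle+\sigma z_{ij},\qquad x_{ij}\sim\mathcal N(0,I_d),\quad z_{ij}\sim\mathcal N(0,1),$$
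with covariates and noise independent. The clusters $C_k=\{i:k_i=k\}$ are unknown.

**Assumption 2.** The models satisfy $\|\theta_k^\star\|\le R$ and $\|\theta_k^\star-\theta_l^\star\|\ge D$ for $k\ne l$. The parameters are known and satisfy $2\le K\le d$, $D\le\sigma\le R$ and $2KD\le R$.

An *instance* is a tuple of models satisfying Assumption 2. We write
$$\rho=\sigma^2/D^2.$$
This is the order of the number of samples needed to tell two known models at distance $D$ apart.

**Definition 1.** In a *one-shot protocol*, each user sends one $B$-bit message. It may be any measurable function of the user's index, its data, private randomness and shared randomness. In a *two-round protocol*, the server then broadcasts a reply, and each user sends another $B$ bits. Broadcasts are not charged.

**Remark 1.** This is the linear model of [2, 3]. Its population loss has condition number one, but its sample gradients are unbounded, so it is not literally covered by the assumptions of [1]. The limit $B$ applies to each user. Our lower bounds do not apply to an average budget, under which a few users could upload all their data.

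## 3 The projected clustering methods

Both upper bounds use the following procedure. It combines the subspace estimation of [3] with the clustering and averaging of [1].

**Algorithm 1.**

1. **Each user** sends $p_i=y_{i1}x_{i1}$ and $p_i'=y_{i2}x_{i2}$. The server computes the span $V$ of the top $K$ eigenvectors of
$$\widehat\Sigma=\frac1{2m}\sum_i\big(p_ip_i'^\top+p_i'p_i^\top\big).$$
2. **Local models** are formed in one of two ways.
   - *One-shot version.* The same message contains the least squares estimate $\widehat\theta_i$ from the other $n-2$ samples. The server sets $c_i=P_V\widehat\theta_i$.
   - *Two-round version.* The server broadcasts $V$. Each user forms two blocks of $n'=\lfloor(n-2)/2\rfloor$ unused samples. It sends the least squares estimate $c_i$ over $V$ from the first block, together with
$$\widehat\theta_i=c_i+\frac1{n'}\sum_{j\in\text{second block}}x_{ij}\big(y_{ij}-\langle x_{ij},c_i\rangle\big).$$
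3. **The server** links users $i,l$ whenever $\|c_i-c_l\|<D/2$. For each connected component, it returns the average $\widetilde\theta_k$ of the vectors $\widehat\theta_i$.

Uploaded numbers are clipped at $\pm(mn)^2R$ and rounded to multiples of $D/(mn)^2$. Both versions run in polynomial time.

## 4 Theoretical guarantees

### 4.1 Main result

For $1\le n<d$, define
$$n_{\rm eff}=\frac{B+nd\sigma^2/R^2}{d-n},\qquad \Lambda=\min\Big\{K,\ \sqrt{\rho(1-n/d)},\ \frac{\rho}{n_{\rm eff}}\Big\}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $n<d$ and $m\le e^{\Lambda/16}/300$. Every one-shot protocol has the following properties.*

1) *For any vector $\widehat\theta$ computed by the server, there is an instance on which*
$$\mathbb P\Big(\min_k\|\widehat\theta-\theta_k^\star\|\ge D/4\Big)\ge0.4.$$

2) *Suppose each user $i$ computes a model $\vartheta_i$ from its own data, all messages and the shared randomness. There is an instance on which, for a uniformly random user $I$,*
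$$\mathbb P\Big(\|\vartheta_I-\theta^\star_{k_I}\|^2\ge\tfrac1{6400}\min\{D^2,\sigma^2/n\}\Big)\ge0.4.$$

*Proof outline.* We place the models at the vertices of a regular $K$-gon with a random center and a random plane. The probability of a message is a periodic function along the circumscribed circle. Averaging over the vertices removes all frequencies except multiples of $K$, so only frequencies of size at least $K$ reveal the orientation of the polygon. These are exponentially small if the message probabilities grow slowly at complex models. For the full dataset, the growth rate is proportional to $n$. We show that for any $B$-bit message it is at most proportional to $n_{\rm eff}$.

**Remark 2.** The hard instances consist of a large common model and small cluster-specific offsets. A user who knew the common model could subtract it and summarize the residuals in one gradient. With $n<d$ the user cannot determine that model, and in one shot the server cannot supply it.

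**Remark 3.** Unknown membership is essential. With known clusters, averaging $y_{i1}x_{i1}$ over $C_k$ gives mean-squared error at most $4dR^2/|C_k|$. This tends to zero at rate $1/m$ already for $n=1$.

### 4.2 Guarantees of the projected clustering methods

**Theorem 2.** *Let Assumptions 1 and 2 hold. Put $\nu=n-d$ for the one-shot version of Algorithm 1, and $\nu=n$ for the two-round version. Suppose*
$$m\ge CK^2d^2R^4/D^4,\qquad \nu\ge C\rho(K+\log m).$$
*Then messages have $\mathcal O(d\log(mn))$ bits. With probability at least $0.9$, the clusters are recovered exactly and, after relabeling, $\max_k\|\widetilde\theta_k-\theta^\star_k\|\le D/5$ and*
$$\sum_k\frac{|C_k|}m\|\widetilde\theta_k-\theta_k^\star\|^2=\mathcal O\Big(\frac{Kd\sigma^2}{m\nu}\Big).$$

For two rounds, and for one round with $n\ge(1+\varepsilon)d$, this is the order of the error of centralized least squares with known clusters.

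### 4.3 Comparison of one and two rounds

**Corollary 1.** *Fix $\alpha,\varepsilon\in(0,1)$, and let*
$$B=\lfloor d^{2-\alpha}\rfloor,\qquad K=\lceil d^{\alpha/4}\rceil,\qquad \rho=d^{1-\alpha/2},\qquad R=\sigma\sqrt d.$$
*Consider finding all models to within $D/5$, with probability $0.9$ on every instance. For all large $d$:*

1) *if $n\le(1-\varepsilon)d$, every one-shot protocol needs more than $\exp(d^{\alpha/4}/16)/300$ users;*

2) *if $n\ge(1+\varepsilon)d$, a one-shot protocol succeeds with $d^6$ users;*

3) *if $n\ge Cd^{1-\alpha/4}$, a two-round protocol succeeds with $d^6$ users.*

*Proof.* In case 1, $n_{\rm eff}\le2d^{1-\alpha}/\varepsilon$, so $\Lambda=K$ for large $d$. Cases 2 and 3 follow from Theorem 2, after discarding any samples beyond $2d$. ∎

**Remark 4.** The gap can also be placed in the sample requirement. Take $B\asymp d\log^2d$, $K\asymp\log^2d$, $\rho=\log^6d$ and $R=\sigma\sqrt d$. Two rounds succeed with $d^5$ users and $n=\mathcal O(\log^8d)$. One round needs $d^{\Omega(\log d)}$ users for every $n\le(1-\varepsilon)d$.

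### 4.4 Tightness of the effective sample size

The two terms of $n_{\rm eff}$ correspond to two simple messages: a few raw samples, and the vector $n^{-1}\sum_jy_{ij}x_{ij}$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and put $\ell=\log(ndR/D)$. Suppose $B\ge Cd\ell$, $m\ge CK^3d\ell$ and*
$$\min\Big\{n,\frac B{d\ell}\Big\}+\frac{n\sigma^2}{R^2}\ge C\rho\log K.$$
*Then a one-shot protocol finds the set of models to within Hausdorff distance $D/5$, with probability at least $0.9$.*

**Remark 5.** Let $n\le d/2$ and $Cd\ell\le B\le nd$. By Theorem 3, $n_{\rm eff}\gtrsim\rho\,\ell\log K$ is sufficient. By Theorem 1, $n_{\rm eff}\gtrsim\rho/\log(300m)$ is necessary whenever $\min\{K,\sqrt\rho\}\ge C\log(300m)$. The server in Theorem 3 is not computationally efficient.

### 4.5 Compressed and private messages

**Theorem 4.** *For $n\ge d$, Theorem 1 holds with $\Lambda$ replaced by*
$$\Lambda'=\min\Big\{K,\ \sqrt{\rho d/n},\ \frac{\rho d}{nB}\Big\}.$$
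*The same bound holds for every $n$ if the samples are instead drawn from $\mathcal N(\theta^\star_{k_i},\sigma^2I_d)$. In both cases, the bit limit may be replaced by $\epsilon$-local differential privacy of each user's dataset, with countably many possible messages and $\epsilon$ in place of $B$.*

For example, when $n$ is within logarithmic factors of $\rho$ and $K=d^{\Omega(1)}$, clustering a Gaussian mixture in one shot with polynomially many users requires $d/\operatorname{polylog}d$ bits per user.

## 5 Conclusion

A sample requirement linear in the dimension can be unavoidable for one-shot clustered learning, whatever the users compute and even when their messages are much longer than a model. In the regime of Corollary 1 the threshold is $n=d$, and a second round removes it. We have not optimized the polynomial number of users in Theorem 2, nor determined the exact exponent below the threshold.

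# Appendix

## A Outline

Appendix B bounds message probabilities at complex models. Appendix C proves the theorems. We use the following standard fact [19, Corollary 5.35]. For $N\ge N'$, all singular values of an $N\times N'$ standard Gaussian matrix lie within $\sqrt{N'}+t$ of $\sqrt N$, with failure probability at most $e^{-t^2/2}$ on each side.

## B Message probabilities at complex models

Throughout this section, $\xi\sim\mathcal N(0,aI)$ and $\psi\sim\mathcal N(0,bI)$ are independent, with $0<b\le\min\{a,1/4\}$. Put
$$p=\frac1{1-b},\qquad Hf(z)=\int f(x)\gamma_1(z-x)\,dx.$$
The conjugate exponent of $p$ is $1/b$.

The first lemma is a special case of [17]. We include a proof by the usual heat-flow argument.

**Lemma 1.** *Let $T=a+1-b$. For $f\in L^p(\gamma_T)$,*
$$\big(\mathbb E|Hf(\xi+\mathrm i\psi)|^p\big)^{1/p}\le\|f\|_{L^p(\gamma_T)}.$$

*Proof.* First let $f$ be a polynomial. Put $u_t(z)=\mathbb Ef(z+\sqrt t\,g)$, with $g$ standard Gaussian. Then $u_t$ is holomorphic, $\partial_tu_t=\frac12\sum_j\partial_j^2u_t$, and $u_1=Hf$. Let $z_t$ have independent centered Gaussian real and imaginary parts, with coordinate variances $T-(1-b)t$ and $bt$.

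Regard $\Phi(\zeta)=(|\zeta|^2+\delta)^{p/2}$, $\delta>0$, as a function on $\mathbb R^2$. Its Hessian has eigenvalues in $[(p-1)\lambda,\lambda]$, where $\lambda=p(|\zeta|^2+\delta)^{p/2-1}$. Differentiating the Gaussian expectation gives
$$\frac d{dt}\mathbb E\Phi(u_t(z_t))=\mathbb E\Big[\Big(\partial_t-\frac{1-b}2\Delta_{\rm Re}+\frac b2\Delta_{\rm Im}\Big)(\Phi\circ u_t)(z_t)\Big].$$
The terms containing $\nabla\Phi$ cancel, since their coefficient is $\frac12-\frac{1-b}2-\frac b2=0$. What remains is
$$\frac12\sum_j\mathbb E\Big[b\,\nabla^2\Phi[\mathrm i\partial_ju_t,\mathrm i\partial_ju_t]-(1-b)\nabla^2\Phi[\partial_ju_t,\partial_ju_t]\Big].$$
This is nonpositive because $b=(1-b)(p-1)$. Compare $t=1$ with $t=0$, and let $\delta\to0$.

Polynomials are dense in $L^p(\gamma_T)$. Since $T\ge1$, the kernel $\gamma_1(z-\cdot)/\gamma_T$ belongs to $L^{1/b}(\gamma_T)$ for every $z$. Convergence of $f$ in $L^p(\gamma_T)$ therefore implies pointwise convergence of $Hf$. Fatou's lemma completes the proof. ∎

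**Lemma 2** ([18, inequality (3.19)]). *Let $0<J<N$. For a function $g$ on the unit sphere of $\mathbb R^N$ and a $J$-dimensional subspace $U$, let $\mathcal Rg(U)$ be the average of $g$ over the unit sphere of $U$. Then $\|\mathcal Rg\|_N\le\|g\|_{N/J}$.*

**Lemma 3.** *Let $F$ be a uniformly random $\kappa$-dimensional subspace of $\mathbb R^N$, with $J=N-\kappa\ge1$. Let $W(F)\in[0,1]$ have mean $\mu$, and put*
$$G(z)=\mathbb E_F\big[W(F)(2\pi)^{-\kappa/2}e^{-z^\top P_Fz/2}\big].$$
*If $b\le J/(4N)$, then*
$$\mathbb E|G(\xi+\mathrm i\psi)|\le2\,\big(2\pi(a+1)\big)^{-\kappa/2}\exp\Big(\frac{b\kappa N}{2aJ}\Big)\,\mu^{1-b/J}.$$

*Proof.* If $\kappa=0$, then $G=\mu$ and the claim is immediate. Assume $\kappa\ge1$.

*Step 1: the angular density.* By Hölder's inequality and Lemma 2,
$$\big|\mathbb E[W(F)\mathcal Rg(F^\perp)]\big|\le\mu^{1-1/N}\|g\|_{N/J}.$$
By duality, this positive functional of $g$ has a density $q\ge0$ on the sphere, with $\|q\|_1=\mu$ and $\|q\|_{N/\kappa}\le\mu^{1-1/N}$. Interpolating, with weight $bN/J$ on the second norm, gives
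$$\|q\|_p\le\mu^{1-b/J}.\tag{1}$$

*Step 2: the radial part.* In polar coordinates, the measure $\mathbb E_F[W(F)\,\mathrm{Leb}_{F^\perp}]$ has density
$$f(x)=\frac{\omega_J}{\omega_N}\|x\|^{-\kappa}q(x/\|x\|).$$
Integrating $\gamma_1(z-x)$ over $x\in F^\perp$ shows that $G=Hf$.

Put $J_1=N-\kappa p$. Then
$$(1-b)J_1+bN=J,\qquad 2J/3\le J_1\le J.\tag{2}$$
Under $\gamma_T$, the norm and direction of $x$ are independent, and $\mathbb E\|x\|^{-\kappa p}=(2T)^{-\kappa p/2}\Gamma(J_1/2)/\Gamma(N/2)$. Since $\omega_J/\omega_N=\pi^{-\kappa/2}\Gamma(N/2)/\Gamma(J/2)$, for every $T>0$,
$$\|f\|_{L^p(\gamma_T)}=(2\pi T)^{-\kappa/2}\|q\|_p\,\frac{\Gamma(J_1/2)^{1-b}\Gamma(N/2)^b}{\Gamma(J/2)}.\tag{3}$$

*Step 3: a change of variance.* The Gamma ratio in (3) can be exponentially large. We cancel it by changing the variance of $\xi$. Put $\eta=J_1/J$, so that $1-(1-b)\eta=bN/J$ by (2). A Gaussian integral gives
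$$\Big\|\frac{\gamma_a}{\gamma_{a/\eta}}\Big\|_{L^{1/b}(\gamma_{a/\eta})}=\eta^{-(1-b)N/2}\Big(\frac{1-(1-b)\eta}b\Big)^{-bN/2}=\eta^{-(1-b)N/2}\Big(\frac NJ\Big)^{-bN/2}.$$
Apply Hölder's inequality with this change of measure. Then apply Lemma 1 with $a/\eta$ in place of $a$, so that
$$T=a/\eta+1-b=(a+1-bN/J)/\eta.$$
Using (3) and $\kappa-(1-b)N=-(1-b)J_1$, we obtain
$$\mathbb E|G(\xi+\mathrm i\psi)|\le\big(2\pi(a+1-bN/J)\big)^{-\kappa/2}\|q\|_p\,Q,$$
where
$$Q=\Big(\frac{J_1}J\Big)^{-(1-b)J_1/2}\Big(\frac NJ\Big)^{-bN/2}\frac{\Gamma(J_1/2)^{1-b}\Gamma(N/2)^b}{\Gamma(J/2)}.$$

Let $S(t)=\Gamma(t)e^tt^{-t}$. The identity in (2) gives
$$Q=\frac{S(J_1/2)^{1-b}S(N/2)^b}{S(J/2)}.$$
Stirling's bounds state that $\sqrt{2\pi/t}\le S(t)\le\sqrt{2\pi/t}\,e^{1/(12t)}$. Hence $Q\le\sqrt{J/J_1}\,e^{1/(6J_1)}\le2$. Finally,
$$\Big(\frac{a+1}{a+1-bN/J}\Big)^{\kappa/2}\le\Big(1+\frac{bN}{aJ}\Big)^{\kappa/2}\le\exp\Big(\frac{b\kappa N}{2aJ}\Big).$$
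Together with (1), this proves the lemma. ∎

**Lemma 4.** *Let $E$ be a uniformly random $n$-dimensional subspace of $\mathbb R^d$, $1\le n<d$, and let $g\sim\mathcal N(0,I_d)$ be independent of $E$. Let $h_M(\theta)$ be the probability that a randomized $B$-bit function of $(E,P_E(\theta+g))$ equals $M$. Each $h_M$ extends to an entire function on $\mathbb C^d$. If $b\le(d-n)/(4d)$, then*
$$\mathbb E\sum_M|h_M(\xi+\mathrm i\psi)|\le3\exp\Big(b\,\frac{B+nd/(2a)}{d-n}\Big).$$

*Proof.* Let $W_M(E,v)$ be the probability of message $M$ on input $(E,v)$. Then
$$h_M(z)=\mathbb E_E\int_EW_M(E,v)(2\pi)^{-n/2}e^{-(v-P_Ez)^\top(v-P_Ez)/2}\,dv,$$
which is entire by dominated convergence.

Write $v=te$ in polar coordinates, and put $F=E\cap e^\perp$. By rotation invariance, $e$ is uniform on the unit sphere of $\mathbb R^d$. Given $e$, the subspace $F$ is uniform among $(n-1)$-dimensional subspaces of $e^\perp$. The quadratic form in the exponent equals $(t-e^\top z)^2+z^\top P_Fz$. Therefore
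$$h_M(z)=\omega_n\int_0^\infty t^{n-1}\,\mathbb E_e\big[\gamma_1(t-e^\top z)\,G_{M,t,e}(P_{e^\perp}z)\big]\,dt.$$
Here $G_{M,t,e}$ is the function of Lemma 3 on $e^\perp$, with $N=d-1$, $\kappa=n-1$, $J=d-n$ and $W(F)=W_M(F\oplus\mathbb Re,te)$.

Fix $t$ and $e$, and let $z=\xi+\mathrm i\psi$. The two factors in brackets are independent, and
$$\mathbb E|\gamma_1(t-e^\top z)|=(1-b)^{-1/2}\gamma_{a+1}(t).$$
The means $\mu_M$ in Lemma 3 sum to one. By concavity, $\sum_M\mu_M^{1-b/J}\le2^{Bb/J}$. Also,
$$\omega_n\int_0^\infty t^{n-1}\gamma_{a+1}(t)\,dt=\big(2\pi(a+1)\big)^{(n-1)/2},$$
which cancels the corresponding factor in Lemma 3. The claim follows from $2(1-b)^{-1/2}\le3$ and $\kappa N\le nd$. ∎

## C Main results

### C.1 Proof of Theorem 1

Since $m\ge1$, the hypothesis gives $d\ge\Lambda\ge16\log300>91$.

*Step 1: the instances.* Draw independent vectors $w\sim\mathcal N(0,\frac{R^2}{16d}I_d)$ and $u,u'\sim\mathcal N(0,I_d)$. Put
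$$\theta(\varphi)=w+r(u\cos\varphi+u'\sin\varphi),\qquad r=\frac{KD}{2\sqrt d}.$$
Let $\mathcal I_\delta$ be the tuple with $\theta_k^\star=\theta(\delta+2\pi k/K)$.

Let $\Psi$ be the event that $\|w\|\le R/2$ and both singular values of $[u\ u']$ lie in $[\sqrt d/2,2\sqrt d]$. Then $\mathbb P(\Psi)\ge0.99$. On $\Psi$, we have $\|\theta(\varphi)\|\le R$ and
$$\tfrac12KD\,\Big|\sin\tfrac{\varphi-\varphi'}2\Big|\le\|\theta(\varphi)-\theta(\varphi')\|\le2KD\,\Big|\sin\tfrac{\varphi-\varphi'}2\Big|.\tag{4}$$
Since $\sin(\pi/K)\ge2/K$, every $\mathcal I_\delta$ is an instance on $\Psi$.

*Step 2: reduction to a random subspace.* Fix a user and the shared randomness. Write the user's data as $(X,y)$, with $X\in\mathbb R^{n\times d}$, and put $s=\sigma/(3\sqrt d)$. The event $\|X\|>3\sqrt d$ has probability at most $e^{-d/2}$. On that event, replace the message by a fixed string. Off that event, responses from a model $\theta$ can be generated as
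$$y=X(\theta+sg)+(\sigma^2I-s^2XX^\top)^{1/2}g',\tag{5}$$
with independent standard Gaussian vectors $g,g'$.

The row space $E$ of $X$ is uniform, $X=XP_E$, and the law of $X$ given $E$ does not involve $\theta$. The modified message is therefore a randomized function of $(E,P_E(\theta+sg))$. Denote its probabilities by $h_M(\theta)$.

*Step 3: decay of Fourier coefficients.* For real $\varphi$ and $\tau>0$, the vector $\theta(\varphi\pm\mathrm i\tau)/s$ has independent centered Gaussian real and imaginary parts. Their coordinate variances are
$$a=\frac{R^2/(16d)+r^2\cosh^2\tau}{s^2},\qquad b=\frac{r^2\sinh^2\tau}{s^2}=\frac{9K^2\sinh^2\tau}{4\rho}.$$
In particular, $a\ge b$ and $2a\ge R^2/\sigma^2$.

Choose $\tau=\Lambda/(8K)\le1/8$. Then $\sinh\tau\le4\tau/3$, so $b\le\Lambda^2/(16\rho)$. By the definition of $\Lambda$,
$$b\le\frac{d-n}{16d},\qquad b\,n_{\rm eff}\le\frac\Lambda{16}.$$
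Lemma 4, rescaled by $s$, now gives
$$\mathbb E_{w,u,u'}\sum_M\big|h_M(\theta(\varphi\pm\mathrm i\tau))\big|\le3e^{\Lambda/16}.\tag{6}$$
The function $\varphi\mapsto h_M(\theta(\varphi))$ is entire and $2\pi$-periodic. Let $\widehat h_M(l)$ be its Fourier coefficients. Shifting the contour by $\pm\mathrm i\tau$ and using (6) yields
$$\mathbb E\sum_M|\widehat h_M(l)|\le3e^{\Lambda/16}e^{-\tau|l|}.$$

*Step 4: indistinguishability.* Under $\mathcal I_\delta$, the modified message equals $M$ with probability
$$\frac1K\sum_kh_M\big(\theta(\delta+2\pi k/K)\big)=\sum_{l\in\mathbb Z}\widehat h_M(lK)e^{\mathrm ilK\delta}.$$
The term $l=0$ does not depend on $\delta$. Let $t_i$ be the total variation distance between user $i$'s original messages under $\mathcal I_0$ and $\mathcal I_\delta$, averaged over the shared randomness. Then
$$\mathbb E\,t_i\le\sum_{l\ne0}\mathbb E\sum_M|\widehat h_M(lK)|+2e^{-d/2}\le\frac{6e^{\Lambda/16}}{e^{\Lambda/8}-1}+2e^{-d/2}\le14e^{-\Lambda/16}.$$
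Thus $\mathbb E\sum_it_i\le14/300$. For each fixed $\delta$, we can therefore fix $(w,u,u')\in\Psi$ with $\sum_it_i<0.06$.

Given the instance and the shared randomness, the messages are independent. The two joint laws of the shared randomness and all messages are consequently within total variation distance $0.06$.

*Step 5: the two conclusions.* For part 1, take $\delta=\pi/K$. By (4), every model of $\mathcal I_0$ is at distance at least $D/2$ from every model of $\mathcal I_\delta$. No output is strictly within $D/4$ of both sets. The two failure probabilities therefore sum to at least $0.94$.

For part 2, put $\Delta=\frac1{40}\min\{D,\sigma/\sqrt n\}$, and choose $\delta$ with $\frac12KD\sin(\delta/2)=\Delta$. By (4), corresponding models of the two instances are at distance between $\Delta$ and $4\Delta$.

Condition on $I$ and $k_I$. The two laws of this user's data have Kullback–Leibler divergence at most $n(4\Delta)^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $0.05$. These data are independent of the other messages and the shared randomness, so the two laws of the user's whole view are within $0.11$. The probabilities of an error of at least $\Delta/2$ therefore sum to at least $0.89$. Averaging over $I$ and $k_I$ proves part 2. ∎

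### C.2 Proof of Theorem 2

We use a standard fact. For least squares with $N$ standard Gaussian covariates in dimension $N'\le N$ and Gaussian noise variance $v$, the error has the law of
$$\sqrt v\,g\Big/\sqrt{\chi^2_{N-N'+1}},\tag{7}$$
with $g\sim\mathcal N(0,I_{N'})$ independent of the denominator. We first ignore rounding.

*The subspace.* Since $m\ge CK^2$, Chebyshev's inequality gives $\min_k|C_k|\ge m/(2K)$ with probability $0.99$. Condition on such labels, and put $\Sigma=m^{-1}\sum_i\theta^\star_{k_i}\theta^{\star\top}_{k_i}$.

We have $\mathbb Ep_i=\theta^\star_{k_i}$ and $\mathbb E\|p_i\|^2\le(d+2)R^2+d\sigma^2\le4dR^2$. Hence $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le16d^2R^4/m$, and $\|\widehat\Sigma-\Sigma\|\le40dR^2/\sqrt m$ with probability $0.99$. Put $\beta=50dR^2/\sqrt m$.

Since $\Sigma$ has rank at most $K$, every unit vector $e\perp V$ satisfies $e^\top\Sigma e\le2\beta$. Since $\Sigma\succeq\theta_k^\star\theta_k^{\star\top}/(2K)$,
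$$\|\theta_k^\star-P_V\theta_k^\star\|^2\le4K\beta\le D^2/100.$$

*The clusters.* Condition also on $V$. The remaining samples are independent of it. In the two-round version, the part of $\theta^\star_{k_i}$ orthogonal to $V$ acts as additional independent Gaussian noise, of variance at most $D^2/100$. In both versions, (7) shows that $\|c_i-P_V\theta^\star_{k_i}\|^2$ is stochastically dominated by $2\sigma^2\chi_K^2/\chi^2_{\nu'}$, for some $\nu'\ge\nu/4$.

Chi-squared tail bounds and $\nu\ge C\rho(K+\log m)$ make this at most $D^2/100$ for all users, with probability $0.99$. Then $\|c_i-\theta^\star_{k_i}\|\le D/5$ for all $i$. Distances are at most $2D/5$ within a cluster and at least $3D/5$ across clusters, so Step 3 recovers the partition.

*The averages.* In the one-shot version, the errors $\widehat\theta_i-\theta^\star_{k_i}$ are independent and centered, with second moment $d\sigma^2/(n-d-3)$. In the two-round version, they are independent and centered given the $c_i$, with second moment
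$$\frac{(d+1)\|c_i-\theta^\star_{k_i}\|^2+d\sigma^2}{n'}\le\frac{2d\sigma^2}{n'}.$$
The averages over the true clusters therefore have expected weighted squared error $\mathcal O(Kd\sigma^2/(m\nu))$. Markov's inequality gives the stated bound with probability $0.99$. Together with $|C_k|\ge m/(2K)$ and the lower bound on $m$, it gives $\max_k\|\widetilde\theta_k-\theta_k^\star\|\le D/5$.

*Rounding.* By the moment bounds above, all uploaded vectors have norm at most $mR$, outside a further event of probability $0.01$. Then no clipping occurs, and rounding moves each vector by at most $D/(m^{3/2}n^2)$. This changes $\widehat\Sigma$ by at most $3R^2/\sqrt m$, which is covered by $\beta$. It preserves the clustering margins and the order of the final error. Since $R/D\le m$, each number takes $\mathcal O(\log(mn))$ bits. The failure probabilities sum to less than $0.1$. ∎

### C.3 Proof of Theorem 3

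One of the two terms in the hypothesis is at least $\frac C2\rho\log K$. If it is the first, each user sends $t=\lceil C_1\rho\log K\rceil$ raw samples, for a large absolute constant $C_1\ll C$. Otherwise, it sends $X^\top y/n$. Each number is encoded with $\mathcal O(\ell)$ bits.

*Pairwise tests.* Let $\theta,\theta'$ lie in the ball of radius $R$, with $\Delta=\|\theta'-\theta\|\ge D/5$, and put $e=(\theta'-\theta)/\Delta$. In the two cases, consider respectively
$$\frac1t\sum_{j\le t}\langle x_j,e\rangle\big(y_j-\langle x_j,\theta\rangle\big),\qquad \langle e,X^\top y/n-\theta\rangle.$$
Each statistic has mean $0$ under $\theta$ and mean $\Delta$ under $\theta'$. The summands have sub-exponential norm $\mathcal O(\sigma+\Delta)$ and $\mathcal O(R)$, respectively. By Bernstein's inequality, a deviation of $\Delta/4$ has probability at most $1/(8K)$.

Encoding with polynomial range and precision changes the statistic by at most $\Delta/8$, outside another event of probability $1/(8K)$. Thresholding at $\Delta/2$ thus gives a test, based on one message, with both errors at most $1/(4K)$.

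Now take two $K$-tuples, and suppose a point of the first is at distance at least $D/5$ from every point of the second. Intersect its $K$ acceptance regions. This event has probability at least $3/(4K)$ under the first mixture and at most $1/(4K)$ under the second. Hence message laws at total variation distance less than $1/(2K)$ come from tuples within Hausdorff distance $D/5$.

*Estimation.* Take a $\sigma/(20K\sqrt n)$-net of the ball. The number $L$ of $K$-tuples from the net satisfies $\log L=\mathcal O(Kd\ell)$. By Pinsker's inequality, one of them has a message law within $1/(40K)$ of the true law $P$.

Given $m$ independent draws from $P$ and candidate laws $P_1,\dots,P_L$, the minimum distance estimate [20, Chapter 6] selects a candidate $\widehat P$ satisfying
$$\mathrm{TV}(\widehat P,P)\le3\min_l\mathrm{TV}(P_l,P)+\mathcal O\big(\sqrt{\log L/m}\big)$$
with probability $0.9$. For $m\ge CK^3d\ell$, this is less than $1/(2K)$. ∎

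### C.4 Proof of Theorem 4

Use the instances of Appendix C.1, with $s=\sigma/(3\sqrt n)$. In regression, replace the message by a fixed string when $\|X\|>3\sqrt n$. For $n\ge d$, this event has probability at most $e^{-d/2}$. By (5), the modified message is a randomized function of $\theta+sg$. In the Gaussian mean model the same holds without modification, because the sample mean is sufficient and has coordinate variance $\sigma^2/n\ge s^2$.

After rescaling by $s$, we can write $h_M=Hf_M$, with $f_M\ge0$ and $\sum_Mf_M=1$. Put $\mu_M=\int f_M\gamma_T$. Lemma 1 gives
$$\mathbb E\sum_M|h_M(\xi+\mathrm i\psi)|\le\sum_M\mu_M^{1-b}\|f_M\|_\infty^b.$$
For $B$-bit messages, the right side is at most $2^{Bb}$. For $\epsilon$-private messages, $\|f_M\|_\infty\le e^\epsilon\mu_M$, so it is at most $e^{\epsilon b}$.

With $\tau=\Lambda'/(8K)$, the imaginary variance satisfies $b\le n\Lambda'^2/(16\rho d)$. Thus $b\le1/16$ and $bB\le\Lambda'/16$, with $\epsilon$ replacing $B$ in the private case. Inequality (6) therefore holds with $\Lambda'$, and the rest of Appendix C.1 applies unchanged. ∎
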